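# Safe Observers for Lipschitz Nonlinear Systems up to the Complex Distance to Undetectability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard observers for Lipschitz systems, including those that keep the estimation error bounded while a model is learned, are certified only if the Lipschitz constant is small enough. This paper asks how large the constant may be. For a linear plant in feedback with a known, globally Lipschitz, possibly time-varying nonlinearity, we prove that a globally exponentially input-to-state stable observer exists whenever the constant is below the complex structured distance to undetectability. In discrete time, the observer has one constant gain matrix and re-evaluates the model a fixed number of times on a window of past samples. The bound is exact if the distance is attained at a real eigenvalue, or if the linear part consists of two or more identical copies. For left-invertible discrete-time plants, we determine the exact limit from the invariant zeros and their directions. On a ring of $n\ge3$ cells the limit is $2\sin(\pi/n)$, whereas Luenberger observers fail above $2^{3-n}$, even with linear time-invariant dynamic output injection.

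## 1. Introduction

A learning-based observer must estimate the state while its model is still wrong. In [1], Chakrabarty and Benosman achieve this by making the estimation error input-to-state stable (ISS) with respect to the model error, after which the model can be tuned safely. Their gain exists when a semidefinite program is feasible, and they search for the largest Lipschitz constant that the program tolerates. This search raises a basic question: how much of the resulting limit belongs to the plant, and how much to the observer?

Sufficient conditions for Lipschitz observers go back to Thau [2]. Riccati and $H_\infty$ conditions for a constant gain appear in [3, 4]. Later designs inject the output error inside the nonlinearity [5], replace the gain by a linear filter [6], or use entrywise bounds on the Jacobian [7]. The conservatism of such conditions is discussed in [8], and reducing it remains an active topic [9].

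In [10], Rajamani and Cho proposed the distance to unobservability as the quantity that should decide whether an observer exists. Aboky, Sallet and Vivalda [11] re-examined that proposal for Luenberger observers. The idea of comparing the Lipschitz constant with such a distance comes from these works. Its counterpart for stability is classical: nonlinear perturbations below the complex stability radius cannot destabilize a linear system [12]. That result does not transfer through a fixed gain, because no single gain need stabilize a whole ball of detectable plants.

Observers that iterate on a window of data include Newton observers [13] and moving horizon estimators [14]. Their guarantees start from a nonlinear observability or detectability property [15], which must be verified separately. Here, both that property and global convergence of the iteration follow from the linear Hautus test.

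#### Contributions

We show that the complex distance to undetectability is always achievable, in discrete time (Theorem 1) and in continuous time (Theorem 4). To our knowledge this has not been proved before. The complex and real distances therefore bracket the limit for arbitrary observers (Theorem 2). For left-invertible discrete-time plants we find that limit exactly (Theorem 3). The improvement over the observer structures of [1–7] can be exponential in the state dimension (Theorem 5).

The main tool is a weighted Parseval identity that turns the Hautus test into an inequality for trajectories. Its weights first increase into the past, in contrast with exponential forgetting. The argument is in the spirit of Carleman estimates [16] and anti-Wick symbols [17].

#### Organization

Section 2 states the problem, and Section 3 constructs the observer. Section 4 gives the converse results. Section 5 treats continuous time, Section 6 contains examples, and Section 7 concludes.

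#### Notation

Vector norms are Euclidean and matrix norms are spectral. The standard normal density and distribution function are $\gamma$ and $\Gamma$. The $i$-th coordinate vector is $\mathbf 1_i$, and $\mathcal T^\dagger$ is the pseudoinverse of $\mathcal T$. We set $\inf\emptyset=\infty$, $0/0=0$, and $a/0=\infty$ for $a>0$. The constant $c$ may change from line to line and never depends on the signals.

## 2. Problem Statement

### 2.1 Preliminaries

The plant is
$$
x_{t+1}=Ax_t+Bu_t+G\phi_t(q_t)+d_t,\qquad y_t=Cx_t+v_t,\qquad q_t=C_qx_t, \tag{1}
$$
with real signals and matrices. The input $u$ and output $y$ are measured, while $d$ and $v$ are unknown disturbances. The model of [1] has $G=I$ and $d=v=0$.

**Assumption 1.** The matrices in (1) are known, and $(A,C)$ is detectable.

**Assumption 2.** Each $\phi_t:\mathbb R^{n_q}\to\mathbb R^{n_w}$ is $L$-Lipschitz and can be evaluated by the observer.

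We then call $\phi=(\phi_t)$ an $L$-Lipschitz model. Model error is part of $d$; see Section 3.3.

**Definition 1.** An *observer* is any rule that computes $\hat x_t$ from the model, an initial guess $\hat x_0$, and the data $u_0,\dots,u_{t-1},y_0,\dots,y_t$. It is *safe* if there are $c>0$ and $\lambda\in(0,1)$ such that $e_t=\hat x_t-x_t$ satisfies
$$
\|e_t\|\le c\lambda^t\|e_0\|+c\sum_{s=0}^t\lambda^{t-s}\big(\|d_s\|+\|v_s\|\big) \tag{2}
$$
for all initial conditions, inputs and disturbances. We write $L_\star$ for the supremum of those $L$ for which every $L$-Lipschitz model has a safe observer.

### 2.2 Distances to undetectability

For $\mathbb F=\mathbb R$ or $\mathbb C$, define
$$
L_{\mathbb F}=\inf\{\|\Delta\|:\ \Delta\in\mathbb F^{n_w\times n_q},\ (A+G\Delta C_q,\,C)\text{ is not detectable}\}. \tag{3}
$$
The matrices $\Delta$ in (3) form a closed set that excludes zero. Hence $L_{\mathbb F}$ is positive, and it is attained when finite.

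Let $\mathcal Z(z)$ be the complex kernel of
$$
R(z)=\begin{bmatrix}zI-A&-G\\ C&0\end{bmatrix}.
$$
The smallest matrix sending $q\neq0$ to $w$ has norm $\|w\|/\|q\|$. The Hautus test therefore gives
$$
L_{\mathbb C}=\inf\left\{\frac{\|w\|}{\|C_qx\|}:\ |z|\ge1,\ (x,w)\in\mathcal Z(z),\ C_qx\ne0\right\}. \tag{4}
$$
For $G=C_q=I$, this is the least singular value of $zI-A$ on $\ker C$, minimized over $|z|\ge1$.

## 3. ISS observer design

Throughout this section we fix $L<\ell<L_{\mathbb C}$.

### 3.1 Conditions for design

We first replace the constraints in (4) by penalties.

**Lemma 1.** *There are $\kappa,\kappa_y\ge1$ and $K\ge2$ such that, with $\varepsilon=\kappa/K$,*
$$
\|w\|^2+\kappa^2\|(zI-A)x-Gw\|^2+\kappa_y^2\|Cx\|^2\ \ge\ \ell^2\|C_qx\|^2+4\varepsilon^2\|zx\|^2 \tag{5}
$$
*for all complex $x,w,z$ with $|z|^2\ge e^{-1/K}$.*

*Proof.* Suppose that for every $j\ge2$, the choice $\kappa=\kappa_y=j$, $K=j^2$ fails at some $(z_j,x_j,w_j)$. Then $x_j\ne0$, and we normalize $\|x_j\|=1$. Put $r_j=(z_jI-A)x_j-Gw_j$. Each of $\|w_j\|$, $j\|r_j\|$ and $j\|Cx_j\|$ is at most $\ell\|C_qx_j\|+2|z_j|/j$.

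Since $|z_j|\le\|A\|+\|G\|\|w_j\|+\|r_j\|$, the sequences $z_j$ and $w_j$ are bounded. A subsequential limit satisfies $|z|\ge1$, $\|x\|=1$, $(x,w)\in\mathcal Z(z)$ and $\|w\|\le\ell\|C_qx\|$. Thus $w=\Delta C_qx$ for some $\|\Delta\|\le\ell$, which contradicts $\ell<L_{\mathbb C}$. ∎

Increasing $K$ preserves (5), so we also require
$$
K\ge\max\Big\{\|A\|+L\|G\|\|C_q\|,\ \ \ell\|C_q\|,\ \ \frac{\ell}{\ell-L}\Big\}. \tag{6}
$$

Define moments and weights by
$$
m_s=\int_{-1}^\infty e^{sr/K}\gamma(r)\,dr=e^{s^2/(2K^2)}\,\Gamma(1+s/K),\qquad \tau_s=\frac1{m_s}. \tag{7}
$$
They satisfy
$$
1\le\frac{m_sm_{s+2}}{m_{s+1}^2}\le e^{1/K^2}\le1+\frac2{K^2},\qquad
\frac{\tau_{s-1}}{\tau_s}\ge e^{(s-1/2)/K^2}. \tag{8}
$$
The first chain uses the Cauchy–Schwarz inequality and log-concavity of $\Gamma$. The second bound uses monotonicity of $\Gamma$. Since $\gamma$ has mass greater than $1/7$ on $[-1,-1/2]$, we also have
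$$
\tau_0\ge1,\qquad \tau_s\le7\ \text{ for all }s,\qquad \tau_{-s}\le7e^{-s/(2K)}\ \text{ for }s\ge0. \tag{9}
$$

The next lemma is the central step.

**Lemma 2.** *If (5) holds, then all finitely supported sequences $(\xi_s,\omega_s)_{s\in\mathbb Z}$ satisfy*
$$
\begin{aligned}
&\sum_s\tau_s\Big(\|\omega_s\|^2+\kappa^2\|\xi_{s+1}-A\xi_s-G\omega_s\|^2+\kappa_y^2\|C\xi_s\|^2\Big)\\
&\qquad\ge\sum_s\tau_s\Big(\ell^2\|C_q\xi_s\|^2+2\varepsilon^2\|\xi_{s+1}\|^2\Big).
\end{aligned} \tag{10}
$$

*Proof.* Write $z=e^{r/(2K)+i\vartheta}$. Let $\mu$ be the measure $\gamma(r)\,dr\,d\vartheta/(2\pi)$ on $r\ge-1$, $0\le\vartheta<2\pi$. It is supported where (5) holds. Put
$$
X(z)=\sum_s\tau_s\bar z^{\,s}\xi_s,\qquad W(z)=\sum_s\tau_s\bar z^{\,s}\omega_s.
$$
Because $z\bar z=e^{r/K}$,
$$
zX(z)=\sum_s\tau_s\bar z^{\,s}\beta_s\xi_{s+1},\qquad \beta_s(r)=e^{r/K}\frac{\tau_{s+1}}{\tau_s}.
$$

Let $\mathsf E_s$ denote expectation under the probability density $\tau_se^{sr/K}\gamma(r)$ on $[-1,\infty)$. For vectors $h_s$ depending only on $r$, orthogonality in $\vartheta$ gives
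$$
\int\Big\|\sum_s\tau_s\bar z^{\,s}h_s\Big\|^2d\mu=\sum_s\tau_s\,\mathsf E_s\|h_s\|^2 .
$$
By (7), $\mathsf E_s\beta_s=1$ and $\mathsf E_s\beta_s^2=m_sm_{s+2}/m_{s+1}^2=:\chi_s$. Consequently,
$$
\int\|(zI-A)X-GW\|^2d\mu=\sum_s\tau_s\Big(\|\xi_{s+1}-A\xi_s-G\omega_s\|^2+(\chi_s-1)\|\xi_{s+1}\|^2\Big)
$$
and
$$
\int\|zX\|^2d\mu=\sum_s\tau_s\chi_s\|\xi_{s+1}\|^2 .
$$
The integrals of $\|W\|^2$, $\|CX\|^2$ and $\|C_qX\|^2$ equal the corresponding sums in (10).

Now apply (5) to $(X(z),W(z))$ and integrate. By (8), $\kappa^2(\chi_s-1)\le2\varepsilon^2$ and $4\varepsilon^2\chi_s\ge4\varepsilon^2$, which gives (10). ∎

**Remark 1.** Under exponential forgetting, all unstable modes concentrate on the most recent samples, where they can nearly cancel. Under (7), a mode $z^s$ concentrates near $s=2K^2\ln|z|$. Modes with different growth rates are thus examined at different lags, which explains why a test on one mode at a time can suffice.

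### 3.2 Computing the observer gain

Set
$$
M=\lceil12K^2\ln K\rceil,\qquad J=\lceil3KM\ln K\rceil. \tag{11}
$$
At time $t\ge2M-1$, the observer uses the last $2M$ samples. Within this window, we relabel all signals and models so that the index $s\in\{1-M,\dots,M\}$ stands for time $t-M+s$. The observer also holds a prior $\bar x=\bar x_{t-2M+1}$ for the oldest state.

Given a guess $\xi'$ of the states in the window, consider the following quadratic function of $\zeta=(\xi,\omega)$:
$$
\begin{aligned}
\|\mathcal T\zeta-f(\xi')\|^2:={}&\kappa^2\tau_{-M}\|\xi_{1-M}-\bar x\|^2+\kappa_y^2\sum_{s=1-M}^{M}\tau_s\|C\xi_s-y_s\|^2\\
&+\sum_{s=1-M}^{M-1}\tau_s\Big(\|\omega_s-\phi_s(C_q\xi'_s)\|^2+\kappa^2\|\xi_{s+1}-A\xi_s-G\omega_s-Bu_s\|^2\Big).
\end{aligned} \tag{12}
$$
The vector $f(\xi')$ stacks the weighted targets $\bar x$, $y_s$, $\phi_s(C_q\xi'_s)$ and $Bu_s$. The matrix $\mathcal T$ is injective and depends on neither $t$ nor $\phi$. The observer gain is $\mathcal T^\dagger$.

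Let $\xi^0$ be the disturbance-free simulation of (1) from $\bar x$. The observer computes
$$
\zeta^{j+1}=\mathcal T^\dagger f(\xi^j)\quad(0\le j<J),\qquad \hat x_t=\xi^J_M,\qquad \bar x_{t-M+1}=\xi_1^J. \tag{13}
$$
The priors $\bar x_0,\dots,\bar x_{M-1}$ and the estimates before time $2M-1$ come from simulation starting at $\hat x_0$.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $L<L_{\mathbb C}$. Then (13) is a safe observer. Its gain and the constants in (2) are the same for all $L$-Lipschitz models, and $\lambda=2^{-1/M}$.*

*Proof.* Extend any $\zeta$ by zero outside the window. The left side of (10) is then $\|\mathcal T\zeta\|^2+\kappa^2\tau_M\|A\xi_M\|^2$. By (8) and (11), $\tau_{M-1}/\tau_M\ge K^4$. Since $\|A\|\le K$, the extra term is at most $\varepsilon^2\tau_{M-1}\|\xi_M\|^2$. Hence
$$
\|\mathcal T\zeta\|^2\ge\sum_{s=1-M}^M\Big(\ell^2\tau_s\|C_q\xi_s\|^2+\varepsilon^2\tau_{s-1}\|\xi_s\|^2\Big). \tag{14}
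$$

Let $\zeta^\star=(x_s,\phi_s(q_s))_s$ be the true window, $\bar e$ the error of the prior, and $\nu$ the maximum of $\|d_s\|+\|v_s\|$ on the window. The vector $b=f(x)-\mathcal T\zeta^\star$ satisfies
$$
\|b\|\le\kappa\sqrt{\tau_{-M}}\,\|\bar e\|+c\nu .
$$
Define
$$
E_j=\|\mathcal T(\zeta^j-\zeta^\star)\|,\qquad D_j^2=\ell^2\sum_s\tau_s\|C_q(\xi_s^j-x_s)\|^2 .
$$
As $\mathcal T\mathcal T^\dagger$ is an orthogonal projection, the Lipschitz condition yields
$$
E_{j+1}\le\|f(\xi^j)-f(x)\|+\|b\|\le\frac L\ell D_j+\|b\|.
$$
By (14), $D_j\le E_j$ for $j\ge1$. By (6), $L/\ell\le1-1/K$. Therefore
$$
E_J\le e^{-J/K}D_0+K\|b\|.
$$

The right side of (1) is $K$-Lipschitz in the state. Together with (9), this gives
$$
D_0\le\sqrt{14M}\,K^{2M+1}\|\bar e\|+c\nu .
$$
Using (14) once more, with $\tau_0\ge1$ and $\kappa\ge1$,
$$
\|\xi_1^J-x_1\|\le\frac K\kappa E_J\le\Big(\sqrt{14M}\,K^{2-M}+K^2\sqrt{\tau_{-M}}\Big)\|\bar e\|+c\nu .
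$$
The first term in parentheses is below $1/4$, because $K\ge2$ and $M\ge34$. By (9) and (11), $\tau_{-M}\le7K^{-12}$, so the second is at most $\sqrt7/16<1/4$. Similarly, $\|\xi_M^J-x_M\|\le E_J/(\varepsilon\sqrt{\tau_{M-1}})$.

In the original time index, with $\bar e_t=\bar x_t-x_t$, we have shown
$$
\|\bar e_{t-M+1}\|\le\tfrac12\|\bar e_{t-2M+1}\|+c\nu,\qquad \|e_t\|\le c\|\bar e_{t-2M+1}\|+c\nu .
$$
The finitely many simulated initial values have errors bounded linearly by $\|e_0\|$ and the preceding disturbances. Iterating the first inequality and substituting into the second proves (2). ∎

In the classical unstructured case, the number of model evaluations has a bound that does not involve the state dimension.

**Corollary 1.** *Let $G=C_q=I$ and $\ker C\ne\{0\}$. Put $a=1+\|A\|$ and $g=L_{\mathbb C}-L>0$. Then Theorem 1 holds with $K=\max\{2a,16a/g\}$. The observer uses $O(K^2\ln K)$ samples and $O(K^5\ln^3K)$ model evaluations per step.*

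*Proof.* Taking $z=1$ in (4) gives $L_{\mathbb C}\le a$. Choose $\ell=L+g/4$, $\ell'=L+3g/4$ and $\kappa^2=4\ell'/g$. Then (6) holds.

For $|z|^2\ge e^{-1/K}$ and nonzero $x\in\ker C$,
$$
\|(zI-A)x\|\ge\big(L_{\mathbb C}-\tfrac1{2K}\big)\|x\|>\ell'\|x\|.
$$
Hence, for some $\kappa_y\ge1$, all such $z$ and all $x$,
$$
Q:=\|(zI-A)x\|^2+\kappa_y^2\|Cx\|^2\ge\ell'^2\|x\|^2 .
$$
This is automatic for $|z|\ge\|A\|+\ell'$, and follows by compactness for the remaining $z$.

It follows that $\|zx\|\le(2a/\ell')\sqrt Q$, so $4\varepsilon^2\|zx\|^2\le\kappa^{-2}Q$. Also $\ell^2\|x\|^2\le(\ell/\ell')Q=(1-2\kappa^{-2})Q$. Minimizing over $w$ shows that the left side of (5) is at least $(1-\kappa^{-2})Q$. This proves (5), and the counts follow from (11). ∎

### 3.3 Safety during learning

As in [1], let the true nonlinearity be $p_\star^\top\psi+\epsilon_\phi$, with a known basis $\psi$, unknown coefficients $p_\star$, and approximation error $\epsilon_\phi$.

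**Corollary 2.** *Let Assumption 1 hold and let $\psi$ be globally $\mathfrak L_\psi$-Lipschitz. Suppose a learning algorithm produces coefficients with $\|p_t\|\le\bar p$, where $\bar p\,\mathfrak L_\psi<L_{\mathbb C}$. Then the observer (13), run with the model $\phi_t=p_t^\top\psi$, satisfies (2) with $d_s$ replaced by*
$$
d_s+G\big((p_\star-p_s)^\top\psi(q_s)+\epsilon_\phi(q_s)\big).
$$

*Proof.* The true trajectory solves (1) with this model and this disturbance. Theorem 1 is uniform over models, so $p_t$ may depend on the data. ∎

Thus the error stays bounded during learning whenever $d$, $v$, $\psi(q_t)$ and $\epsilon_\phi(q_t)$ are bounded.

## 4. The largest admissible Lipschitz constant

### 4.1 General plants

Call a real sequence $(x_t,w_t)$ *silent* if $x_{t+1}=Ax_t+Gw_t$ and $Cx_t=0$. Call it *$L$-admissible* if $\|w_t\|\le L\|C_qx_t\|$ throughout. The following lemma adapts the familiar passage from detectability to moving horizon estimation [14, 15].

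**Lemma 3.** *If $x_t\to0$ along every infinite $L$-admissible silent sequence, then every $L$-Lipschitz model has a safe observer. Otherwise, for some $L$-Lipschitz model, no observer converges from all initial states, even with $d=v=0$.*

*Proof.* Given an admissible silent sequence with $x_t\not\to0$, set
$$
\phi_t(q)=w_t\,\frac{(C_qx_t)^\top q}{\|C_qx_t\|^2}.
$$
With $u=0$, both $x_t$ and the zero sequence solve (1) with zero output. No estimate converges to both.

Now suppose that all infinite admissible silent sequences decay. Finite ones satisfy $\|x_{t+1}\|\le\Lambda\|x_t\|$, where $\Lambda=1+\|A\|+L\|G\|\|C_q\|$. There is an $N_1$ such that each one of length $N_1$ has $\|x_t\|\le\|x_0\|/2$ for some $1\le t\le N_1$. Otherwise, a diagonal limit of normalized counterexamples would be an infinite sequence that does not decay. Iteration gives $\|x_N\|\le\Lambda^{N_1}2^{-\lfloor N/N_1\rfloor}\|x_0\|$. Fix $N$ so that this factor is at most $1/8$.

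There is then a $c_1>0$ such that every $L$-admissible sequence on $[0,N]$, silent or not, satisfies
$$
\|x_N\|\le\tfrac14\|x_0\|+c_1\sum_{t<N}\|x_{t+1}-Ax_t-Gw_t\|+c_1\sum_{t\le N}\|Cx_t\|. \tag{15}
$$
If not, normalize counterexamples by $\max_t\|x_t\|=1$ and let $c_1\to\infty$. A limit is admissible and silent, with $\|x_0\|/4\le\|x_N\|\le\|x_0\|/8$. It vanishes identically, contradicting the normalization.

On the last $N+1$ samples, let the observer minimize the continuous, coercive function
$$
\tfrac14\|\xi_0-\hat x_{t-N}\|+c_1\sum_{s<N}\|\xi_{s+1}-A\xi_s-Bu_s-G\phi_s(C_q\xi_s)\|+c_1\sum_{s\le N}\|C\xi_s-y_s\|
$$
and return $\hat x_t=\xi_N$. The minimum is at most the value at the true trajectory. Applying (15) to the difference between the minimizer and the true trajectory gives
$$
\|e_t\|\le\tfrac12\|e_{t-N}\|+2c_1\sum_{s=t-N}^t(\|d_s\|+\|v_s\|).
$$
With simulation for $t<N$, this implies (2). ∎

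**Theorem 2.** *Under Assumption 1,*
$$
L_{\mathbb C}\le L_\star\le L_{\mathbb R}.
$$
*Moreover, $L_\star=L_{\mathbb C}$ in each of the following cases:*

*(i) the infimum in (4) is attained at a real $z$;*

*(ii) $(A,G,C,C_q)=(I_k\otimes A',I_k\otimes G',I_k\otimes C',I_k\otimes C_q')$ for some $k\ge2$, with $\phi$ free to couple the copies.*

*Proof.* The lower bound is Theorem 1. If $(A+G\Delta C_q,C)$ is undetectable for a real $\Delta$, it has a real, nondecaying trajectory with zero output. Lemma 3 gives the upper bound.

In case (i), the real and imaginary parts of a minimizing $(x,w)$ lie in $\mathcal Z(z)$. Both satisfy $\|w\|\ge L_{\mathbb C}\|C_qx\|$, so both satisfy it with equality. One of them has $C_qx\ne0$, and hence $L_{\mathbb R}=L_{\mathbb C}$.

In case (ii), summing squared norms over the copies in (4) shows that $L_{\mathbb C}$ equals its value for one copy. Suppose it is finite, and take a minimizer $(z,x,w)$ for one copy. Place the real and imaginary parts of $z^t(x,w)$ in the first two copies and zero in the rest. This sequence is silent, $L_{\mathbb C}$-admissible and nondecaying, so Lemma 3 applies. ∎

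**Remark 2.** Complexifying a plant is the same as taking two copies. By (ii), no design condition whose proof remains valid for complex signals can certify a constant above $L_{\mathbb C}$. This includes conditions derived only from quadratic Lyapunov functions and the Lipschitz inequality.

### 4.2 Left-invertible plants

The plant is *left-invertible* if $R(z)$ has full column rank for some $z$. Then $\mathcal Z(z)\ne\{0\}$ at only finitely many points, the invariant zeros. For $\rho\ge1$, let $\mathcal E_\rho$ be the finite-dimensional space of real sequences of the form
$$
(x_t,w_t)=\sum_{|z|=\rho}z^t\zeta_z,\qquad \zeta_z\in\mathcal Z(z).
$$

**Theorem 3.** *For a left-invertible plant satisfying Assumption 1,*
$$
L_\star=\inf_{\rho\ge1}\ \inf_{(x,w)\in\mathcal E_\rho\setminus\{0\}}\ \sup_{t\ge0}\frac{\|w_t\|}{\|C_qx_t\|}. \tag{16}
$$
*Suppose also that any two distinct zeros of equal modulus $\rho\ge1$ are complex conjugates whose argument is an irrational multiple of $\pi$. Then $L_\star=L_{\mathbb R}$.*

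*Proof.* For each $\rho$, simultaneous approximation provides integers $t_j\to\infty$ such that $(z/\rho)^{t_j}\to1$ for all zeros of modulus $\rho$.

A nonzero $L$-admissible member of $\mathcal E_\rho$ is silent and has $x_t\ne0$ for some $t$. Since $\rho^{-t_j}x_{t+t_j}\to x_t$, it does not decay.

Conversely, let $\zeta_t=(x_t,w_t)$ be silent, $L$-admissible and nondecaying. Then $R(\sigma)\zeta=0$, where $\sigma$ is the forward shift. Left-invertibility provides a polynomial matrix $P$ and a nonzero scalar polynomial $h$ with $PR=hI$. Thus $h(\sigma)\zeta=0$, and for large $t$,
$$
\zeta_t=\sum_z z^tP_z(t),
$$
with finitely many nonzero $z$ and nonzero vector polynomials $P_z$. Substituting into $R(\sigma)\zeta=0$ shows that the leading coefficient of $P_z$ lies in $\mathcal Z(z)$.

Let $\rho$ be the largest modulus present; it is at least one. Let $k$ be the largest degree occurring at that modulus. The sequences $t\mapsto t_j^{-k}\rho^{-t_j}\zeta_{t+t_j}$ converge pointwise to a nonzero $L$-admissible member of $\mathcal E_\rho$. Lemma 3 now gives (16).

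Under the additional hypothesis, a nonzero member of $\mathcal E_\rho$ is $\operatorname{Re}(z^t(x,w))$ for a single zero $z$, with $(x,w)$ real if $z$ is real. If it is $L$-admissible, then
$$
\|\operatorname{Re}(\alpha w)\|\le L\|\operatorname{Re}(\alpha C_qx)\|\quad\text{for all }\alpha\in\mathbb C .
$$
For real $z$ this is immediate, and otherwise it follows from density of the phases of $z^t$. Therefore $\operatorname{Re}(\alpha C_qx)\mapsto\operatorname{Re}(\alpha w)$ extends to a real matrix $\Delta$ with $\|\Delta\|\le L$ and $\Delta C_qx=w$. In particular $x\ne0$, so $L_{\mathbb R}\le L$. Theorem 2 supplies the reverse inequality $L_\star\le L_{\mathbb R}$. ∎

**Remark 3.** For $L_{\mathbb C}\le L<L_\star$, the observer we obtain is the nonconvex one of Lemma 3. The iteration (13) is guaranteed only below $L_{\mathbb C}$.

## 5. Continuous-time design

Consider $\dot x=Ax+Bu+G\phi_t(C_qx)+d$ and $y=Cx+v$. Assume that $\phi$ is measurable in $t$, and that $u$, $d$, $v$ and $\phi_t(0)$ are measurable and locally bounded. Detectability and (3)–(4) now refer to $\operatorname{Re}z\ge0$.

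**Theorem 4.** *Under Assumptions 1 and 2 with $L<L_{\mathbb C}$, there is an observer that stores signals over a bounded time window and satisfies, for some $c,\lambda>0$,*
$$
\|e(t)\|\le ce^{-\lambda t}\|e(0)\|+c\sup_{s\le t}e^{-\lambda(t-s)}\big(\|d(s)\|+\|v(s)\|\big).
$$

*Proof.* Fix $L<\ell_0<\ell<L_{\mathbb C}$. The proof of Lemma 1 gives (5) on $\operatorname{Re}z\ge-1/(2K)$, with $\|x\|$ in place of $\|zx\|$. Use (7) for real $s$.

For compactly supported $\xi\in H^1$ and $\omega\in L^2$, let $X$ and $W$ be the Fourier transforms, at frequency $\vartheta$, of $\tau_se^{sr/(2K)}\xi(s)$ and $\tau_se^{sr/(2K)}\omega(s)$. With $z=r/(2K)+i\vartheta$, the function $zX$ is the transform of
$$
\tau_se^{sr/(2K)}(\dot\xi+\beta_s\xi),\qquad \beta_s=r/K-(\ln m)'(s).
$$
Here $\mathsf E_s\beta_s=0$ and $\mathsf E_s\beta_s^2=(\ln m)''(s)\le K^{-2}$. Apply (5) and Plancherel's theorem, and integrate against $\gamma(r)\,dr$ on $r\ge-1$. This gives
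$$
\int\tau_sS(s)\,ds\ge\int\tau_s\big(\ell^2\|C_q\xi\|^2+3\varepsilon^2\|\xi\|^2\big)ds, \tag{17}
$$
where $S=\|\omega\|^2+\kappa^2\|\dot\xi-A\xi-G\omega\|^2+\kappa_y^2\|C\xi\|^2$.

Put $c_0=1+\kappa^2\|A\|^2+\kappa_y^2\|C\|^2$ and $\eta_M=c_0\int_{-\infty}^{-M}\tau_s\,ds$. For functions on $[-M,M]$, $M\ge1$, define
$$
\mathcal N^2=\eta_M\|\xi(-M)\|^2+\int_{-M}^M\tau_sS(s)\,ds .
$$
Extend $\xi$ by its endpoint values and $\omega$ by zero. Since $\tau$ is integrable, (17) remains valid by a cutoff argument. Its left side is at most
$$
\mathcal N^2+\frac{c_0K^2}{M}\,\tau_M\|\xi(M)\|^2 .
$$

On a unit interval, $\sup\|\xi\|^2\le2\int(\|\xi\|^2+\|\dot\xi\|^2)$. Also $\|\dot\xi\|^2\le c(S+\|\xi\|^2)$, and $\tau$ decreases on $[0,\infty)$. Hence
$$
\|\xi(0)\|^2+\tau_M\|\xi(M)\|^2\le c\Big(\mathcal N^2+\int_{-M}^M\tau_s\|\xi\|^2ds\Big),
$$
with $c$ independent of $M$. For all large $M$, we can therefore absorb the right endpoint term and obtain
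$$
\mathcal N^2\ge\int_{-M}^M\tau_s\big(\ell_0^2\|C_q\xi\|^2+\varepsilon^2\|\xi\|^2\big)ds,\qquad \|\xi(0)\|\le c_2\mathcal N,
$$
with $c_2$ independent of $M$. In particular, $\mathcal N$ is an equivalent Hilbert norm on $H^1\times L^2$.

Run the least-squares iteration (12)–(13) with this norm, and set $\hat x(t)=\xi^J(M)$ and $\bar x(t-M)=\xi^J(0)$. The projection argument of Theorem 1 applies with contraction factor $\theta=L/\ell_0$. It bounds the coefficient of the old prior error in the new one by
$$
\frac{c_2\sqrt{\eta_M}}{1-\theta}+c(M)\,\theta^J,
$$
where $c(M)$ comes from Gronwall's inequality for the initial simulation. Since $\eta_M\to0$, we can choose $M$ and then $J$ to make this at most $1/2$. The two final inequalities in the proof of Theorem 1 follow, and iterating them gives the claim. ∎

For $G=C_q=I$, the number $L_{\mathbb C}$ is at least the distance to unobservability,
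$$
\min_{z\in\mathbb C}\sigma_{\min}\begin{bmatrix}zI-A\\ C\end{bmatrix}.
$$
Thus a Lipschitz constant below that distance always suffices for observers with a window of memory. The converse arguments of Theorem 2 also carry over, with $e^{zt}$ in place of $z^t$.

## 6. Examples

### 6.1 A ring with one sensor

Let $\Pi$ be the cyclic shift on $\mathbb R^n$, so that $\Pi\mathbf 1_i=\mathbf 1_{i+1}$. Take
$$
A=2\Pi,\qquad B=G=C_q=I,\qquad C=\mathbf 1_n^\top,\qquad n\ge3 .
$$
We compare (13) with the observers
$$
\hat x_{t+1}=A\hat x_t+u_t+\phi(\hat x_t+\mu_t)+\mu'_t, \tag{18}
$$
where $(\mu,\mu')$ is the output of any causal, finite-dimensional, linear time-invariant filter driven by $C\hat x-y$. This class covers constant gains, injection inside the nonlinearity, and dynamic gains.

**Theorem 5.** *For this plant, $L_\star=L_{\mathbb C}=2\sin(\pi/n)$. Let $\phi(x)=L\sin(x^{(n-1)})\mathbf 1_1$. If the joint error and filter dynamics of (18) are locally exponentially stable at every equilibrium of the plant under constant input, then $L\le2^{3-n}$.*

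*Proof.* For a unit vector with $x^{(n)}=0$,
$$
\min_{z\in\mathbb C}\|(zI-2\Pi)x\|^2=4-4|x^*\Pi x|^2 .
$$
The adjacency matrix of a path on $n-1$ vertices has largest eigenvalue $2\cos(\pi/n)$. Hence $|x^*\Pi x|\le\cos(\pi/n)$, with equality for $x^{(i)}\propto\sin(\pi i/n)$. The corresponding minimizer is $z=2\cos(\pi/n)\ge1$, so Theorem 2(i) gives the first claim.

For the second claim we use Tannenbaum's gain-margin argument [18]. Every state is an equilibrium for some constant input. The linearized error dynamics must therefore be stable for every slope $k\in[-L,L]$.

In the stable loop with $k=0$, let $T(z)$ be the transfer function from an input along $\mathbf 1_1$ to $(e+\mu)^{(n-1)}$. By superposition,
$$
T=P_q+FP_y,\qquad P_q=\mathbf 1_{n-1}^\top(zI-A)^{-1}\mathbf 1_1,\qquad P_y=C(zI-A)^{-1}\mathbf 1_1 .
$$
Here $F$ is the proper, stable response to a signal added to the filter input. Since $P_y=O(z^{-n})$ at infinity,
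$$
T(z)=2^{n-2}z^{-(n-1)}+O(z^{-n}).
$$

The characteristic polynomial at slope $k$ equals that at slope zero multiplied by $1-kT$. Thus $LT$ avoids $(-\infty,-1]\cup[1,\infty)$ on $|z|>1$. It follows that
$$
\sqrt{\frac{1+LT}{1-LT}}=1+2^{n-2}L\,z^{-(n-1)}+O(z^{-n})
$$
is analytic there with positive real part. Carathéodory's lemma states that an analytic function on the unit disc with positive real part and value one at zero has all Taylor coefficients bounded by two. Applying it in the variable $1/z$ gives $2^{n-2}L\le2$. ∎

For $n=20$, the observers (18) fail above $7.7\times10^{-6}$. The observer (13) handles every model with $L\le0.312$, and at $L=0.313$ some model has no convergent observer at all.

**Remark 4.** The gap persists in continuous time. For $A=2I+\Pi$, the same computation gives $L_{\mathbb C}=\sin(\pi/n)$. Take $\phi(x)=L\sin(x^{(1)})\mathbf 1_n$ and put $p=z-2$. The corresponding transfer functions are $P_q=p^{n-2}/(p^n-1)$ and $P_y=p^{n-1}/(p^n-1)$, so $T=-p^{n-2}+O(p^{n-1})$ near $p=0$. Carathéodory's lemma on the disc $|p|<2$ again gives $L\le2^{3-n}$.

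**Remark 5.** The constant $c$ in (2) can be large, and this is partly unavoidable. In the discrete ring with $\phi=0$, a disturbance entering the first cell grows by $2^{n-2}$ before it affects the output.

### 6.2 Dependence on the angle of a zero

Let $\rho\ge1$ and $0<\vartheta<\pi$. Consider the plant with state $(a_t,a_{t+1},a_{t+2})$ and
$$
a_{t+3}=\phi_t(a_{t+2})+u_t,\qquad y_t=a_{t+2}-2\rho\cos\vartheta\;a_{t+1}+\rho^2a_t .
$$
Its zeros are $z=\rho e^{\pm i\vartheta}$, and the zero directions have $w/q=z$. Hence $L_{\mathbb C}=\rho$ and $L_{\mathbb R}=\infty$. Theorem 3 gives
$$
L_\star=\rho\,\inf_{\alpha\in\mathbb R}\ \sup_{t\ge0}\frac{|\cos((t+1)\vartheta+\alpha)|}{|\cos(t\vartheta+\alpha)|}.
$$
This equals $\rho$ at $\vartheta=\pi/2$. It is finite whenever $\vartheta/\pi$ is rational, and infinite otherwise. Each inequality in Theorem 2 can therefore be strict.

## 7. Conclusions

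A Hautus test on the linear part guarantees a globally exponentially ISS observer for every globally Lipschitz model whose constant is below the complex distance to undetectability. In discrete time, a constant gain suffices if the model is re-evaluated on a suitably weighted window, and the same design remains safe while the model is learned.

Two questions remain open. For real plants outside the equality cases of Theorem 2 that are not left-invertible, we have the bounds $L_{\mathbb C}\le L_\star\le L_{\mathbb R}$ and the criterion of Lemma 3, but no formula. We have also not determined the shortest window or the smallest disturbance gain, and the values in (11) are only sufficient.

## References

1. A. Chakrabarty and M. Benosman. Safe learning-based observers for unknown nonlinear systems using Bayesian optimization. arXiv:2005.05888, 2020.
2. F. E. Thau. Observing the state of non-linear dynamic systems. *Int. J. Control*, 17, 1973.
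3. S. Raghavan and J. K. Hedrick. Observer design for a class of nonlinear systems. *Int. J. Control*, 59, 1994.
4. R. Rajamani. Observers for Lipschitz nonlinear systems. *IEEE Trans. Autom. Control*, 43, 1998.
5. M. Arcak and P. Kokotović. Nonlinear observers: a circle criterion design and robustness analysis. *Automatica*, 37, 2001.
6. A. M. Pertew, H. J. Marquez and Q. Zhao. $H_\infty$ observer design for Lipschitz nonlinear systems. *IEEE Trans. Autom. Control*, 51, 2006.
7. A. Zemouche and M. Boutayeb. On LMI conditions to design observers for Lipschitz nonlinear systems. *Automatica*, 49, 2013.
8. M. U. B. Niazi and K. H. Johansson. Parameterization-free observer design for nonlinear systems: application to the state estimation of networked SIR epidemics. arXiv:2304.03687, 2023.
9. A. M. Annabi. Observer design for Lur'e-type systems via injection of a reconstructed nonlinear output. arXiv:2606.24656, 2026.
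10. R. Rajamani and Y. M. Cho. Existence and design of observers for nonlinear systems: relation to distance to unobservability. *Int. J. Control*, 69, 1998.
11. C. Aboky, G. Sallet and J.-C. Vivalda. Observers for Lipschitz non-linear systems. *Int. J. Control*, 75, 2002.
12. D. Hinrichsen and A. J. Pritchard. *Mathematical Systems Theory I*. Springer, 2005.
13. P. E. Moraal and J. W. Grizzle. Observer design for nonlinear systems with discrete-time measurements. *IEEE Trans. Autom. Control*, 40, 1995.
14. J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger and M. A. Müller. A Lyapunov function for robust stability of moving horizon estimation. *IEEE Trans. Autom. Control*, 68, 2023.
15. D. A. Allan, J. B. Rawlings and A. R. Teel. Nonlinear detectability and incremental input/output-to-state stability. *SIAM J. Control Optim.*, 59, 2021.
16. S. Agmon and L. Nirenberg. Properties of solutions of ordinary differential equations in Banach space. *Comm. Pure Appl. Math.*, 16, 1963.
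17. F. A. Berezin. Wick and anti-Wick operator symbols. *Math. USSR Sbornik*, 15, 1971.
18. A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *Int. J. Control*, 32, 1980.

## Appendix: Implementation

**Algorithm 1: Weighted-window observer**

**Require:** matrices $A,B,G,C,C_q$; a Lipschitz bound $L<L_{\mathbb C}$; an initial guess $\hat x_0$.

**Offline design**

1. Choose $\ell\in(L,L_{\mathbb C})$ and $\kappa,\kappa_y,K$ satisfying (5) and (6).
2. Compute the weights (7) and the integers $M,J$ in (11).
3. Form $\mathcal T$ from (12) and store $\mathcal T^\dagger$.

**Online estimation at time $t$**

4. Record the latest input, output and model. During learning, keep the model $L$-Lipschitz.
5. If $t<2M-1$, return the simulation from $\hat x_0$, and store it as $\bar x_t$ when $t<M$.
6. Otherwise, simulate across the window from $\bar x_{t-2M+1}$ to obtain $\xi$.
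7. Repeat $(\xi,\omega)\leftarrow\mathcal T^\dagger f(\xi)$ a total of $J$ times.
8. Store $\bar x_{t-M+1}\leftarrow\xi_1$ and return $\hat x_t\leftarrow\xi_M$.
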